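# Sharp trace inequalities for the family of p-resistances

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean resistance distance of a graph is determined by the sum of its inverse Laplacian eigenvalues. We prove a counterpart for $p$-resistances, $1<p<\infty$, and the variational eigenvalues $\lambda_k$ of the $q$-Laplacian, $1/p+1/q=1$. On every finite connected weighted graph, the mean of $R_p^{q-1}$ lies between $\sum_{k\ge2}1/\lambda_k$ and $(\sum_{k\ge2}k^{p-2}\lambda_k^{1-p})^{q-1}$, up to factors that depend only on $p$. Both orders of magnitude occur. On vertex-transitive graphs with the uniform measure, the mean $p$-resistance is always of order $\sum_{k\ge2}k^{p-2}\lambda_k^{1-p}$. For graph sequences on which the maximum of $R_p^{q-1}$ is comparable to its mean, we characterize when $R_p$ degenerates to a sum of two local terms. On vertex-transitive graphs this criterion involves only the eigenvalues. The main tool is a higher-order Cheeger-type inequality for the $q$-Laplacian, which compares weighted sums of inverse eigenvalues without logarithmic loss.

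## 1 Introduction

Alamgir and von Luxburg (2011) showed that $p$-resistances on large geometric graphs undergo a phase transition. For small $p$ they reflect the global shape of the data, and for large $p$ they are dominated by local terms. Their paper closes by asking whether $p$-resistances are tied to the eigenvalues of the nonlinear graph Laplacian (Bühler and Hein, 2009) as closely as the standard resistance is tied to the linear spectrum.

Such a relation would describe the phase transition without reference to an underlying Euclidean space. The obstacle is that the nonlinear Laplacian has no spectral theorem. Its eigenvectors are not orthogonal, and there can be exponentially many eigenvalues (Colbrook, 2026). The usual list of $n$ variational eigenvalues is defined by a topological min-max principle.

We answer the question for the mean resistance, up to constant factors. Our first result bounds this mean from above and below by two explicit spectral sums, on every graph. The sums coincide for $p=2$. For other $p$ they differ by at most a power of $\log n$, and we show that this difference is unavoidable. On vertex-transitive graphs a single sum gives the exact order.

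Second, we characterize the loss of global information. If the maximal resistance is comparable to the mean, the $p$-resistance degenerates exactly when $1/\lambda_2$ is negligible compared with the mean of $R_p^{q-1}$. The threshold $p^*=1+1/(d-1)$ of Alamgir and von Luxburg is then the point at which a spectral series starts to diverge.

Third, we show that weighted sums of inverse variational eigenvalues can be computed, up to constants, from disjointly supported test functions. One consequence is an eigenvalue bound of Cwikel–Lieb–Rozenblum type for the $q$-Laplacian that assumes only a Sobolev inequality.

## 2 Intuition and main results

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge resistances $r_e>0$. Fix $1<p<\infty$ and $q=p/(p-1)$. The $p$-resistance $R_p(s,t)$ is the minimum of $\sum_e r_e|i_e|^p$ over unit flows $i$ from $s$ to $t$. We use its dual form (Alamgir and von Luxburg, 2011, supplementary material):

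$$R_p(s,t)=\max_{\varphi\text{ nonconstant}}\frac{|\varphi(s)-\varphi(t)|^p}{\mathcal E(\varphi)^{p-1}},\qquad \mathcal E(\varphi)=\sum_{e=(u,v)}r_e^{1-q}|\varphi(u)-\varphi(v)|^q. \tag{1}$$

We call $r_e^{1-q}$ the conductance of $e$.

Let $\mu$ be any positive probability measure on $V$, for example the uniform or the degree measure. Write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. The variational eigenvalues of the $q$-Laplacian are

$$\lambda_k=\inf_A\max_{\varphi\in A}\mathcal E(\varphi),\qquad k=1,\dots,n,$$

where $A$ runs over the compact symmetric subsets of $\{\|\varphi\|_q=1\}$ of Krasnoselskii genus at least $k$ (see Tudisco and Hein, 2018). They satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We need two standard facts about the genus:

- The unit sphere of a $k$-dimensional subspace has genus $k$.
- Every continuous odd map from a set of genus at least $k$ to $\mathbb R^{k-1}$ has a zero.

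The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, unless stated otherwise.

**Definition 1 (Kirchhoff index and spectral sums)** *For $a>0$ let*

$$K=\sum_{s,t}\mu(s)\mu(t)R_p(s,t)^{q-1},\qquad S_a=\Big(\sum_{k=2}^n k^{a-1}\lambda_k^{-a}\Big)^{1/a}.$$

For $p=2$, expansion in eigenvectors gives the classical identity $K=2S_1$ (cf. Gutman and Mohar, 1996). With the convention $1/\lambda_k=0$ for $k>n$, monotonicity gives

$$S_a^a\asymp\sum_{j\ge1}\big(2^j/\lambda_{2^j}\big)^a, \tag{2}$$

with constants depending on $a$.

To see which sums to expect, suppose that the graph splits into $k$ pieces of mass $1/k$, each with Rayleigh quotient about $\lambda_k$. Leaving one piece costs resistance about $(k/\lambda_k)^{p-1}$. If every vertex has to leave such a piece at every dyadic scale, these resistances add in series, and $K\approx S_{p-1}$. If different scales live in different parts of the graph, their contributions to $K$ add instead, and $K\approx S_1$. Our main theorem says that these are the extreme cases.

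**Theorem 2 (Trace inequalities)** *For every connected weighted graph and every $\mu$:*

1. *If $1<p\le2$, then $S_1\lesssim K\lesssim S_{p-1}$.*
2. *If $2\le p<\infty$, then $S_{p-1}\lesssim K\lesssim S_1$.*

*Both sides are attained. For every $n=2^L$ there are two graphs on $n$ vertices, with uniform $\mu$ and $\lambda_k\asymp k$ for $2\le k\le n$, such that $K\asymp S_{p-1}\asymp(\log n)^{q-1}$ for the first and $K\asymp S_1\asymp\log n$ for the second.*

By (2) and Hölder's inequality, the two sums differ by a factor $O((\log n)^{|q-2|})$. So the orders of magnitude of the eigenvalues determine $K$ within this factor, and in general no more precisely. On homogeneous graphs the gap disappears.

**Theorem 3 (Vertex-transitive graphs)** *Let $\mu$ be uniform, and suppose that the resistance-preserving automorphisms of $G$ act transitively on $V$. Then*

$$\frac1{n^2}\sum_{s,t}R_p(s,t)\;\asymp\;\max_{s,t}R_p(s,t)\;\asymp\;\sum_{k=2}^n\frac{k^{p-2}}{\lambda_k^{p-1}}.$$

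We next ask when $R_p(s,t)$ is close to a function of the form $\ell(s)+\ell(t)$. Such a function says nothing about the position of $s$ relative to $t$. Put $D=\max_{s,t}R_p(s,t)$, and draw $s,t$ independently from $\mu$.

**Theorem 4 (Loss of global information)** *For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $p$ and $\varepsilon$, such that the following hold for every $G$ and $\mu$.*

1. *There is a function $\ell$ such that, with probability at least $1-\varepsilon$,*
$$|R_p(s,t)-\ell(s)-\ell(t)|\le\varepsilon R_p(s,t)+C\lambda_2^{1-p}.$$
2. *If $\lambda_2^{1-p}\ge\varepsilon D$, then every function $\ell$ satisfies $|R_p(s,t)-\ell(s)-\ell(t)|>cD$ with probability at least $c$.*

Call a sequence of graphs *degenerate* if $(R_p(s,t)-\ell(s)-\ell(t))/D\to0$ in probability for suitable functions $\ell$. Call it *balanced* if $D^{q-1}=O(K)$.

**Corollary 5 (Spectral phase transition)** *A balanced sequence is degenerate if and only if $\lambda_2K\to\infty$. In particular:*

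1. *A sequence of vertex-transitive graphs with uniform measures is degenerate if and only if $\sum_{k\ge2}k^{p-2}(\lambda_2/\lambda_k)^{p-1}\to\infty$.*
2. *A balanced sequence with $n\to\infty$ and $\lambda_k/\lambda_2=\Theta(k^\alpha)$, uniformly in $2\le k\le n$, is degenerate if and only if $\alpha\le1$.*

*Proof.* Since $K\le D^{q-1}=O(K)$, the condition $\lambda_2K\to\infty$ is equivalent to $\lambda_2^{1-p}/D\to0$. If it holds, apply Part 1 of Theorem 4 with $\varepsilon\to0$ slowly. If it fails, apply Part 2 along a subsequence.

On vertex-transitive graphs, Theorem 3 shows that $R_p\gtrsim D$ for a constant fraction of the pairs. Thus $K\asymp D^{q-1}\asymp S_{p-1}$, which gives the first statement. For the second, both $\lambda_2S_1$ and $\lambda_2S_{p-1}$ diverge if $\alpha\le1$ and stay bounded otherwise. Now use Theorem 2. □

## 3 Equivalent descriptions of the spectrum

We compare the eigenvalues with two other sequences. The *packing numbers* are

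$$\nu_k=\min\Big\{\max_{i\le k}\frac{\mathcal E(f_i)}{\|f_i\|_q^q}\;\Big|\;f_1,\dots,f_k\text{ nonzero with disjoint supports}\Big\}.$$

We may take $f_i\ge0$, and we set $1/\nu_k=0$ for $k>n$.

For a partition $\mathcal P$ of $V$, draw $X$ from $\mu$, and then draw $Y$ from $\mu$ conditioned on the cell of $X$. For a finite family of functions $\Phi=(\varphi_1,\dots,\varphi_N)$ put

$$Q_{\mathcal P}(\Phi)=\sum_i\mathbb E|\varphi_i(X)-\varphi_i(Y)|^q,\qquad\mathcal E(\Phi)=\sum_i\mathcal E(\varphi_i).$$

The *quantization numbers* are

$$e_k=\sup_{\mathcal E(\Phi)=1}\ \min_{|\mathcal P|\le k}Q_{\mathcal P}(\Phi),$$

where $N$ is unrestricted. They are nonincreasing, positive for $k<n$, and zero for $k\ge n$.

**Proposition 6 (Comparison)** *For every $G$ and $\mu$:*

1. *$\lambda_k\le2^{q-1}\nu_k$ for $k\le n$.*
2. *$1/\lambda_{2k}\lesssim e_k$ for $k\ge1$.*
3. *$e_1\lesssim1/\nu_2$. Moreover, for $\theta>0$ and $2\le k\le n$,*
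$$e_{3k}\le C(p,\theta)\max_{j\ge k}\frac{(j/k)^\theta}{\nu_j}.$$

The proof is in the supplementary material. Note that it gives $e_1\asymp1/\lambda_2\asymp1/\nu_2$.

One cannot have $\lambda_k\asymp\nu_k$ for all $k$. For $q=2$, the $d$-dimensional hypercube has $\lambda_{d+1}=\lambda_2$ but $\nu_{d+1}\gtrsim\lambda_2\log d$. This loss disappears in weighted sums.

**Theorem 7 (Higher-order Cheeger inequality in norm)** *Let $\alpha>0$ and $0<a\le\infty$. The sequences*

$$\big(2^{\alpha j}/\lambda_{2^j}\big)_{j\ge1},\qquad\big(2^{\alpha j}/\nu_{2^j}\big)_{j\ge1},\qquad\big(2^{\alpha j}e_{2^{j-1}}\big)_{j\ge1}$$

*have the same $\ell^a$ quasi-norm, up to factors depending only on $p,\alpha,a$.*

*Proof.* By Parts 1 and 2 of Proposition 6, the second sequence is termwise at most a constant times the first, and the first is at most a constant times the third. For $j\ge4$, Part 3 with $k=2^{j-3}$ and $\theta=\alpha/2$ gives

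$$2^{\alpha j}e_{2^{j-1}}\le C\max_{i\ge j-3}2^{-\alpha(i-j)/2}\,\frac{2^{\alpha i}}{\nu_{2^i}}.$$

For $j\le3$ use $e_1\lesssim1/\nu_2$. This settles $a=\infty$. For finite $a$, take $a$-th powers, replace the maximum by a sum, and sum over $j$. □

**Corollary 8 (Eigenvalues from a Sobolev inequality)** *Let $m$ be a positive measure on $V$ and let $d>q$. Suppose that $\|f\|^q_{L^{qd/(d-q)}(m)}\le A\,\mathcal E(f)$ whenever $m(\operatorname{supp}f)\le m(V)/2$. Then for every $\mu$ and $2\le k\le n$,*

$$\lambda_k\ge\frac{c(p,d)}{A}\Big(\frac kI\Big)^{q/d},\qquad I=\sum_vm(v)\Big(\frac{\mu(v)}{m(v)}\Big)^{d/q}.$$

*Proof.* Among $k$ disjoint supports, at least $k-1$ have $m$-measure at most $m(V)/2$. One of these contributes at most $I/(k-1)$ to the sum $I$. Hölder's inequality on this support gives $1/\nu_k\le A(I/(k-1))^{q/d}$. Apply Theorem 7 with $a=\infty$ and $\alpha=q/d$. □

## 4 Resistances and the proof of Theorem 2

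### 4.1 Lower and upper bounds

It is convenient to work with the resistance between a vertex and half of the graph:

$$h(x)=\max\Big\{\frac{|f(x)|^p}{\mathcal E(f)^{p-1}}\;\Big|\;f\ne0,\ \mu(\operatorname{supp}f)\le\tfrac12\Big\}.$$

If $c$ is a median of $\varphi$, then $(\varphi-c)_+$ and $(\varphi-c)_-$ have supports of measure at most $1/2$. Hence $|\varphi(x)-c|\le h(x)^{1/p}\mathcal E(\varphi)^{1/q}$. Conversely, the maximizer for $h(s)$ can be inserted in (1). We obtain

$$R_p(s,t)\le2^{p-1}(h(s)+h(t)),\qquad\mu\{t:R_p(s,t)\ge h(s)\}\ge\tfrac12. \tag{3}$$

In particular, $K\asymp\int h^{q-1}d\mu$. The next two propositions replace the expansion in eigenvectors. Both are proved in the supplementary material.

**Proposition 9 (Lower bound)** *For finitely many integers $j\ge1$, let $\mathcal F_j$ consist of $2^{j+2}$ nonnegative functions of energy $1$ with disjoint supports. Then there are subfamilies $\mathcal F_j'\subset\mathcal F_j$ of size $2^j$ such that*

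$$h(x)\gtrsim\sum_j\sum_{f\in\mathcal F_j'}f(x)^p\qquad\text{for all }x\in V.$$

**Proposition 10 (Upper bound)** *Let $p\ne2$ and $a=\min(1,p-1)$. Then*

$$\int h^{q-1}d\mu\lesssim\Big(\sum_{j\ge1}\big(2^je_{2^{j-1}}\big)^a\Big)^{1/a}.$$

**Proof of the inequalities in Theorem 2.** For $p=2$ we have $K=2S_1$, so let $p\ne2$. The upper bounds follow from Proposition 10, Theorem 7 and (2).

For the lower bounds put $a=\max(1,p-1)$. For each $j\ge1$ with $2^{j+2}\le n$, let $\mathcal F_j$ attain $\nu_{2^{j+2}}$, with energies normalized to $1$. Apply Proposition 9 and set $g_j=\sum_{f\in\mathcal F'_j}f^q$. Then $\int g_j\,d\mu\ge2^j/\nu_{2^{j+2}}$. Since the supports within a family are disjoint and $p/q=p-1$,

$$h^{q-1}\gtrsim\Big(\sum_jg_j^{p-1}\Big)^{1/(p-1)}\ge\Big(\sum_jg_j^a\Big)^{1/a}.$$

Minkowski's inequality gives $K\gtrsim(\sum_{j\ge3}(2^j/\nu_{2^j})^a)^{1/a}$.

It remains to include $j=1,2$. One of the two functions attaining $\nu_2$ has support of measure at most $1/2$, so it satisfies $f^q\le h^{q-1}\mathcal E(f)$. Integrating gives $1/\nu_4\le1/\nu_2\lesssim K$. Theorem 7 and (2) now yield $S_a\lesssim K$. □

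### 4.2 Applications

In these examples $\mu$ is uniform. The first two, with $n=2^L$, prove the last statement of Theorem 2.

**Scales in series.** Let $V=\{0,1\}^L$, and let $\mathcal P_j$ group the vertices by their first $j$ coordinates. The energy

$$\mathcal E(\varphi)=\sum_{j=0}^{L-1}2^jQ_{\mathcal P_j}(\varphi)$$

defines a vertex-transitive weighted graph. Functions that are constant on the cells of $\mathcal P_j$ show that $\lambda_{2^j}\le2^{q+j}$. Every set of genus greater than $2^j$ contains a function with mean zero on each cell of $\mathcal P_j$, so Jensen's inequality gives $\lambda_{2^j+1}\ge2^j$. Thus $\lambda_k\asymp k$. By Theorem 3, whose proof does not use this example, $K\asymp S_{p-1}\asymp L^{q-1}$.

**Scales side by side.** Take the complete graph on $\{1,\dots,n\}$ with conductances $\min(x,y)/n^2$. Let $\bar\varphi$ be the mean of $\varphi$ on $\{y>n/2\}$. Then

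$$\sum_x\frac{x}{8n}|\varphi(x)-\bar\varphi|^q\le\mathcal E(\varphi)\le2^{q-1}\sum_x\frac xn|\varphi(x)|^q.$$

Functions supported on $\{1,\dots,k\}$ give $\lambda_k\le2^{q-1}k$. The $k-1$ conditions $\bar\varphi=\varphi(1)=\dots=\varphi(k-2)=0$ give $\lambda_k\ge(k-1)/8$. The same two inequalities show that $R_p(x,y)^{q-1}\asymp n/x+n/y$ for $x\ne y$. Hence $K\asymp\log n$.

**Lattice graphs.** On the discrete torus of dimension $d\ge2$ with unit resistances, $\lambda_k=\Theta(n(k/n)^{q/d})$. The upper bound comes from disjoint tent functions, and the lower bound from the Poincaré inequality on boxes. Theorem 3 gives a mean resistance of order

$$n^{1-p(1-1/d)}\quad(p<p^*),\qquad\log n\quad(p=p^*),\qquad1\quad(p>p^*).$$

The first expression is the global term $T_1$ of Alamgir and von Luxburg. By Corollary 5 with $\alpha=q/d$, the tori are degenerate exactly when $p\ge p^*$, including the critical value.

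## 5 Related work

### 5.1 Resistances

Kalman and Krauthgamer (2021) relate $p$-resistances to the second nonlinear eigenvalue. Saito and Herbster (2023) approximate them through the linear Laplacian, with a worst-case factor polynomial in the number of edges. Tessera and Tointon (2020) estimate them on vertex-transitive graphs in terms of volume growth. We know of no earlier bounds for $p\ne2$ in terms of the whole variational spectrum with constants independent of the graph.

For $p=2$, von Luxburg et al. (2014) derive degeneracy from a spectral gap, and Part 1 of Theorem 4 is a nonlinear result of this kind. The threshold $q=d$ for Laplacian regularization on geometric graphs is known from El Alaoui et al. (2016) and Slepčev and Thorpe (2019). The level-set step in the proof of Theorem 3 follows Maz'ya (2011) and Benjamini and Kozma (2005).

### 5.2 Eigenvalues

For $q=2$, the higher-order Cheeger inequalities of Lee et al. (2014) and Louis et al. (2012) pass from eigenvalues to disjoint supports with a loss polylogarithmic in the index. For general $q$, Tudisco and Hein (2018) obtain a version in terms of nodal domains. The preprint arXiv:2612.48274 compares the variational eigenvalues with multiway isocapacitary constants. Theorem 7 compares norms of sequences instead of individual terms, and this is what allows constants independent of the index. The linear case of Corollary 8 is due, in a more general setting, to Levin and Solomyak (1997).

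The proof of Proposition 6 uses three existing ideas. Test functions on metric balls or annuli appear in Korevaar (1993) and Grigor'yan et al. (2004), under covering assumptions that we do not need. Our radii are those used for facility location by Mettu and Plaxton (2003) and Bădoiu et al. (2005). The passage between the exponents $q$ and $2$ follows Matoušek (1997).

## 6 Conclusions

The link between the mean resistance and the Laplacian spectrum extends to all $1<p<\infty$. It takes the form of two sharp inequalities on general graphs, and of a single order-of-magnitude formula on vertex-transitive graphs. For balanced sequences, it turns the loss of global information into a question about the growth of eigenvalues.

Our results concern means and hold up to constants. We do not obtain an eigenvector expansion of an individual resistance $R_p(s,t)$. Also, the constant in our proof of Proposition 10 grows as $p\to2$, although the identity at $p=2$ is exact. We do not know whether this constant can be kept bounded.

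## References

M. Alamgir and U. von Luxburg. Phase transition in the family of p-resistances. *NIPS*, 2011.

M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica*, 25, 2005.

T. Bühler and M. Hein. Spectral clustering based on the graph p-Laplacian. *ICML*, 2009.

M. J. Colbrook. Finiteness and exponential growth of full graph p-spectra. arXiv:2609.20291, 2026.

A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, and M. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.

A. Grigor'yan, Y. Netrusov, and S.-T. Yau. Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry*, 9, 2004.

I. Gutman and B. Mohar. The quasi-Wiener and the Kirchhoff indices coincide. *J. Chem. Inf. Comput. Sci.*, 36, 1996.

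J. Heinonen, T. Kilpeläinen, and O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford, 1993.

M. Herbster. A triangle inequality for p-resistance. *NIPS Workshop on Networks Across Disciplines*, 2010.

Higher-order isocapacitary inequalities for the p-Laplacian on graphs. Preprint, arXiv:2612.48274.

L. Kalman and R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

N. Korevaar. Upper bounds for eigenvalues of conformal metrics. *J. Differential Geom.*, 37, 1993.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

D. Levin and M. Solomyak. The Rozenblum–Lieb–Cwikel inequality for Markov generators. *J. Anal. Math.*, 71, 1997.

A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.

J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 1997.

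V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

S. Saito and M. Herbster. Multi-class graph clustering via approximated effective p-resistance. *ICML*, 2023.

D. Slepčev and M. Thorpe. Analysis of p-Laplacian regularization in semi-supervised learning. *SIAM J. Math. Anal.*, 51, 2019.

R. Tessera and M. Tointon. Sharp relations between volume growth, isoperimetry and escape probability in vertex-transitive graphs. arXiv:2001.01467, 2020.

F. Tudisco and M. Hein. A nodal domain theorem and a higher-order Cheeger inequality for the graph p-Laplacian. *J. Spectral Theory*, 8, 2018.

U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *JMLR*, 15, 2014.

# SUPPLEMENTARY MATERIAL

## Proof of Proposition 6

**Proof of Part 1.** Let $f_1,\dots,f_k$ attain $\nu_k$. An edge meets at most two of their supports. Therefore

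$$\mathcal E\Big(\sum_i c_if_i\Big)\le2^{q-1}\sum_i|c_i|^q\mathcal E(f_i)\le2^{q-1}\nu_k\Big\|\sum_i c_if_i\Big\|_q^q.$$

The unit sphere of their span has genus $k$. □

**Proof of Part 2.** Assume $2k\le n$. Consider the vectors $(Q_{\mathcal P}(\Phi))_{|\mathcal P|\le k}$ with $\mathcal E(\Phi)=1$. They form a convex set, because we can concatenate $t^{1/q}\Phi$ and $(1-t)^{1/q}\Psi$. This set misses the open convex set on which all coordinates exceed $e_k$. Separation gives a probability distribution $\pi$ on partitions with at most $k$ cells such that

$$\sum_{\mathcal P}\pi_{\mathcal P}Q_{\mathcal P}(\varphi)\le e_k\mathcal E(\varphi)\qquad\text{for all }\varphi. \tag{4}$$

Draw $\mathcal P$ from $\pi$, and then draw $(X,Y)$ as in Section 3. Let $T$ be the $\pi$-average of the conditional expectation operators of the partitions. It is positive semidefinite on $L^2(\mu)$ and has trace at most $k$. So at most $2k-1$ of its eigenvalues exceed $1/2$.

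The map $\varphi\mapsto\psi=\operatorname{sgn}(\varphi)|\varphi|^{q/2}$ is continuous and odd. Every set admissible for $\lambda_{2k}$ therefore contains a $\varphi$ for which $\psi$ is orthogonal to the corresponding eigenvectors. Since $\|\psi\|_2=1$,

$$\mathbb E|\psi(X)-\psi(Y)|^2=2-2\langle\psi,T\psi\rangle\ge1.$$

For $q\le2$ we have $|\psi(x)-\psi(y)|^2\le4|\varphi(x)-\varphi(y)|^q$. For $q>2$ we have

$$|\psi(x)-\psi(y)|^2\le(q/2)^2|\varphi(x)-\varphi(y)|^2\big(|\varphi(x)|^q+|\varphi(y)|^q\big)^{1-2/q},$$

and we apply Hölder's inequality, using that $X$ and $Y$ both have law $\mu$. In either case $\mathbb E|\varphi(X)-\varphi(Y)|^q\gtrsim1$. By (4), $e_k\mathcal E(\varphi)\gtrsim1$. □

**Proof of Part 3.** Given a nonconstant $\varphi$, choose $c$ such that $(\varphi-c)_+$ and $(\varphi-c)_-$ have equal norms. Then $\nu_2\le2\mathcal E(\varphi)/\|\varphi-c\|_q^q$. Hence $Q_{\{V\}}(\varphi)\le2^{q+1}\mathcal E(\varphi)/\nu_2$. Summing over the members of $\Phi$ gives the bound on $e_1$.

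Now fix $k\ge2$ and $\Phi$ with $\mathcal E(\Phi)=1$. Put

$$B=\max_{j\ge k}\frac{(j/k)^\theta}{\nu_j},\qquad d(x,y)=\Big(\sum_i|\varphi_i(x)-\varphi_i(y)|^q\Big)^{1/q}.$$

Define $M$ by $M^{\theta/(1+\theta)}=2\cdot8^q$, and let $\tau_i=2BM^{-i}/k$ for $i\ge0$. For $z\in V$ there is a unique radius $\varrho_i(z)>0$ such that the bump

$$f_{i,z}=\big(\varrho_i(z)-d(z,\cdot)\big)_+$$

satisfies $\|f_{i,z}\|_q^q=\tau_i$. The triangle inequality gives $|\varrho_i(x)-\varrho_i(z)|\le d(x,z)$.

*Counting disjoint bumps.* Let $P_i$ be the largest number of bumps at level $i$ with disjoint supports. Each bump is $1$-Lipschitz for $d$, and each edge meets at most two of the supports. So the energies of these bumps sum to at most $2$.

Suppose that $j=\lfloor P_i/2\rfloor$ is at least $k$. Then $j$ of the bumps have energy at most $2/j$, and hence

$$j\tau_i\le2/\nu_j\le2B(k/j)^\theta.$$

This says that $(j/k)^{1+\theta}\le M^i$. Whether or not $j\ge k$, we get

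$$P_i\le3kM^{i/(1+\theta)}. \tag{5}$$

*Choosing centers.* Given $A\subset V$ and a level $i$, scan $A$ in increasing order of $\varrho_i$. Select a vertex if the support of its bump is disjoint from those selected earlier. This gives at most $P_i$ centers, and every $x\in A$ lies within distance $2\varrho_i(x)$ of one of them.

*Bounding the radii.* For each $x$, let $i(x)$ be the first $i\ge0$ with $\varrho_{i+1}(x)\le\varrho_i(x)/8$. It exists because $\mu(x)\varrho_i(x)^q\le\tau_i$ and $M>8^q$. On $A_i=\{x:i(x)=i\}$ we have $\varrho_0\le8^i\varrho_i$.

Choose centers for $A_i$ at level $i+1$. Every $x\in A_i$ has a center $z$ with $d(x,z)\le\varrho_i(x)/4$. The bump of $z$ at level $i$ then satisfies

$$f_{i,z}(x)\ge\varrho_i(x)-2d(x,z)\ge\varrho_i(x)/2.$$

It follows that $\int_{A_i}\varrho_i^q\,d\mu\le2^q\tau_iP_{i+1}$. By (5),

$$\int\varrho_0^q\,d\mu\le6\cdot2^qMB\sum_{i\ge0}\big(8^qM^{-\theta/(1+\theta)}\big)^i=12\cdot2^qMB.$$

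Finally, choose centers for $V$ at level $0$, and assign each vertex to a nearest center. By (5), the resulting partition has at most $3k$ cells. It satisfies $Q_{\mathcal P}(\Phi)\le4^q\int\varrho_0^q\,d\mu$. □

## Proof of Proposition 9

We choose the subfamilies in increasing order of $j$. For a set $A$ of edges, let $\eta_i(A)$ be the total energy that the members of $\mathcal F_i'$ have on $A$. Thus $\eta_i(E)=2^i$.

For $f\in\mathcal F_j$, let $A_f$ be the set of edges that meet its support. Each edge lies in at most two of these sets, so

$$\sum_{f\in\mathcal F_j}\sum_{i<j}2^{(j-i)/2}\eta_i(A_f)\le2\sum_{i<j}2^{(i+j)/2}\le5\cdot2^j.$$

At most $2^j$ functions have an inner sum larger than $5$. At most $2^{j+1}$ have a support of measure larger than $2^{-j-1}$. Let $\mathcal F_j'$ consist of $2^j$ of the remaining functions.

Fix $x$. For each $j$, let $f_j$ be the member of $\mathcal F_j'$ whose support contains $x$. Omit the indices for which there is none; if all are omitted, there is nothing to prove. Put $c_j=f_j(x)^{p-1}$ and $F=\sum_jc_jf_j$. The support of $F$ has measure at most $\sum_{j\ge1}2^{-j-1}=1/2$.

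Assign each edge that meets this support to the largest $j$ for which it lies in $A_{f_j}$. By Minkowski's inequality, the energy of $F$ on the edges assigned to $j$ is at most

$$\Big(c_j+5^{1/q}\sum_{i<j}2^{-(j-i)/(2q)}c_i\Big)^q.$$

Young's convolution inequality gives $\mathcal E(F)\lesssim\sum_jc_j^q=\sum_jf_j(x)^p=F(x)$. Hence $h(x)\ge F(x)^p/\mathcal E(F)^{p-1}\gtrsim F(x)$. □

## Proof of Proposition 10

We start with one potential for each vertex and repeatedly halve the number of potentials in use. The quantization numbers control the loss at each step.

**Step 1: potentials of unit currents.** If $h(x)=0$, put $\beta_x=0$. Otherwise let $\beta=\beta_x$ attain $h(x)$, normalized so that $0\le\beta\le\beta(x)=h(x)$. Then $\mathcal E(\beta)=h(x)$.

The function $\beta$ minimizes the energy among functions with the same value at $x$ that vanish on $\{\beta=0\}$. So the currents $i_e=r_e^{1-q}|\beta(u)-\beta(v)|^{q-1}$, directed downhill, form a flow from $x$ to $\{\beta=0\}$. Its strength is $\mathcal E(\beta)/\beta(x)=1$. Thus the total current across each level in $(0,h(x))$ is $1$.

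For an absolutely continuous $g$, Hölder's inequality bounds the energy of $g\circ\beta$ on an edge by $i_e$ times the integral of $|g'|^q$ between the two end values. Summing over edges gives

$$\mathcal E(g\circ\beta)\le\int_0^\infty|g'(t)|^q\,dt. \tag{6}$$

Taking $g(t)=\min(t,\beta(y))$ shows that $\beta(y)\le h(y)$ for every $y$.

Call $w=\min(\beta_x^{q-1},m)$ a *capped potential* with cap $m\ge0$. For $0<\sigma\le1$, put $u=((1+\sigma)m-w)^{1/q}$. If $m=0$, then $u=0$. Otherwise (6) and the substitution $t=m^{p-1}z$ give

$$\mathcal E(u)\le p^{-q}\int_0^1\frac{z^{q(q-2)}\,dz}{(1+\sigma-z^{q-1})^{q-1}}\lesssim\Gamma(\sigma):=\begin{cases}1,&q<2,\\ \sigma^{2-q},&q>2.\end{cases} \tag{7}$$

The integral converges at zero because $q(q-2)>-1$. The bound does not depend on $m$.

**Step 2: states.** A state at level $j$ consists of a partition with at most $2^j$ cells and a capped potential $w_C$ for each cell $C$. We require that $w_C$ equals its cap $m_C$ on at least half of the mass of $C$. Define

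$$W_j=\sum_C\int_Cw_C\,d\mu,\qquad\Delta_j=\sum_C\int_C(m_C-w_C)\,d\mu,\qquad W=\int h^{q-1}d\mu.$$

By Step 1, $\sum_C\mu(C)m_C\le2W_j\le2W$.

Let $J=\lceil\log_2n\rceil$. At level $J$ take singletons, with $w_{\{x\}}=\beta_x^{q-1}$ and cap $h(x)^{q-1}$. Then $W_J=W$ and $\Delta_J=0$.

**Step 3: halving.** Given a state at level $j\ge1$ and a number $\sigma_j\in(0,1]$, form the functions $u_C$ as in (7). Apply the definition of $e_{2^{j-1}}$ to $\Phi=(u_C)_C$. This gives a partition $\mathcal P'$ with at most $2^{j-1}$ cells such that

$$Q_{\mathcal P'}(\Phi)\lesssim y_j\Gamma(\sigma_j),\qquad y_j:=2^je_{2^{j-1}}.$$

Draw $(X,Y)$ according to $\mathcal P'$, and write $w_X,u_X$ for the functions of the old cell of $X$. Apply the elementary inequality $|a^q-b^q|\le a^q/2+C_q|a-b|^q$ to $a=u_X(X)$ and $b=u_X(Y)$. We have $\mathbb E\,a^q\le\Delta_j+2\sigma_jW$ and $\mathbb E|a-b|^q\le Q_{\mathcal P'}(\Phi)$. Therefore

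$$L_j:=\mathbb E|w_X(X)-w_X(Y)|\le\tfrac12\Delta_j+\sigma_jW+O\big(y_j\Gamma(\sigma_j)\big). \tag{8}$$

In each new cell $C'$, draw a vertex $X$ from $\mu(\cdot\mid C')$. Let $m'$ be the smallest median of $w_X$ on $C'$. Give $C'$ the capped potential $\min(w_X,m')$. This defines a state at level $j-1$.

A median minimizes the mean absolute deviation. Comparing $m'$ with the constant $w_X(X)$, we get $\mathbb E|w_X(Y)-m'|\le L_j$. The expected value of $W_j-W_{j-1}+2\Delta_{j-1}$ is thus

$$\mathbb E[w_X(X)-w_X(Y)]+\mathbb E(w_X(Y)-m')_++2\,\mathbb E(m'-w_X(Y))_+\le3L_j.$$

Fix a choice of vertices that achieves this bound. With (8) we obtain

$$(W_j-2\Delta_j)-(W_{j-1}-2\Delta_{j-1})\le3\sigma_jW+O\big(y_j\Gamma(\sigma_j)\big). \tag{9}$$

**Step 4: summation.** At level $0$ the only cell is $V$. Every capped potential vanishes on at least half of the mass of $V$, so the last cap is zero and $W_0=\Delta_0=0$. Sum (9) over $j$. If $\sum_j\sigma_j\le1/6$, we get

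$$W\lesssim\sum_{j=1}^Jy_j\Gamma(\sigma_j).$$

For $q<2$ this is the claim. For $q>2$, put $\Sigma=\sum_jy_j^{p-1}$ and choose $\sigma_j=y_j^{p-1}/(6\Sigma)$. Then $y_j\sigma_j^{2-q}=y_j^{p-1}(6\Sigma)^{q-2}$, so $W\lesssim\Sigma^{q-1}$. □

## Proof of Theorem 3

By transitivity $h$ is constant. By (3), both the mean and the maximum of $R_p$ are of order $h$. In view of Theorem 7 and (2), we have to show that

$$h\asymp Z:=\sum_{j\ge1}(2^j/\nu_{2^j})^{p-1}.$$

For $i\ge1$, let $\kappa_i$ be the maximum of $\mathcal E(f)^{1-p}$ over all $f:V\to[0,1]$ with $\mu(f>0)\le2^{-i}$ and $\mu(f=1)\ge2^{-i-1}$. Put $\kappa_i=0$ if there is no such function. We show that $h$ and $Z$ are both of order $\sum_i\kappa_i$.

**Upper bounds on $h$ and $Z$.** Let $f\ge0$ satisfy $\mu(f>0)\le2^{-j}$, where $j\ge1$. For $i\ge j$, let $t_i$ be the smallest $t\ge0$ with $\mu(f>t)\le2^{-i}$. Put $f_i=\min(f,t_{i+1})-\min(f,t_i)$.

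Then $f=\sum_if_i$ and $\sum_i\mathcal E(f_i)\le\mathcal E(f)$. If $t_{i+1}>t_i$, the function $f_i/(t_{i+1}-t_i)$ is admissible for $\kappa_i$. Hence

$$t_{i+1}-t_i\le\kappa_i^{1/p}\mathcal E(f_i)^{1/q}.$$

Summing with $j=1$ and applying Hölder's inequality gives $h\le\sum_i\kappa_i$.

The same estimate gives $\|f\|_q\le\mathcal E(f)^{1/q}\sum_{i\ge j}2^{-i/q}\kappa_i^{1/p}$. Among $2^j$ disjoint supports, one has measure at most $2^{-j}$. Therefore

$$(2^j/\nu_{2^j})^{1/q}\le\sum_{i\ge j}2^{-(i-j)/q}\kappa_i^{1/p}.$$

Young's inequality in $\ell^p$ yields $Z\lesssim\sum_i\kappa_i$.

**Lower bounds on $h$ and $Z$.** Suppose that $\kappa_i>0$, and let $f$ attain it. Clearly $\kappa_i\le h$. If $i\le6$, then $Q_{\{V\}}(f)\ge2^{-7}$, so $\kappa_i\lesssim e_1^{p-1}\lesssim Z$.

Let $i\ge7$. Take $N=2^{i-3}$ translates $f^1,\dots,f^N$ of $f$ under independent uniformly random automorphisms, and put

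$$g^a=\Big(f^a-\max_{b\ne a}f^b\Big)_+.$$

These functions have disjoint supports. At most two of them vary along a given edge, each by at most twice the largest increment of any $f^b$. Thus $\sum_a\mathcal E(g^a)\le2^{q+1}N\mathcal E(f)$.

A vertex with $f^a=1$ lies in the support of another translate with probability at most $1/8$. By Markov's inequality, $\mu(g^a=1)\ge2^{-i-2}$ with probability at least $3/4$. Fix an outcome in which this holds for at least $3N/4$ indices. Discard those of energy above $2^{q+3}\mathcal E(f)$, of which there are at most $N/4$. We are left with at least $2^{i-4}$ disjointly supported functions $g$ such that

$$\mathcal E(g)^{1-p}\gtrsim\kappa_i,\qquad\mu(g=1)\ge2^{-i-2}.$$

They show that $\kappa_i\lesssim(2^{i-4}/\nu_{2^{i-4}})^{p-1}$. Hence $\sum_i\kappa_i\lesssim Z$.

Finally, normalize these functions to energy $1$ and apply Proposition 9 with $j=i-6$. Integrate the resulting inequality over $V$. Each of the $2^{i-6}$ functions kept for the index $i$ contributes at least a constant times $2^{-i}\kappa_i$. Thus $h\gtrsim\sum_{i\ge7}\kappa_i$. □

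## Proof of Theorem 4

We write $R=R_p$. For a probability measure $\pi$ on $V$, not necessarily positive, put

$$\gamma(\pi)=\max_{\mathcal E(\varphi)=1}\ \min_c\int|\varphi-c|^q\,d\pi.$$

Then $\gamma(\mu)\asymp e_1\asymp1/\lambda_2$.

Given $\pi$ and $\Lambda>0$, add a vertex $o$ and join it to each $v\in\operatorname{supp}\pi$ with conductance $\Lambda\pi(v)$. Denote the new energy by $\mathcal E'$. Let $\ell(x)$ be the $p$-resistance between $x$ and $o$ in the new graph. In this section, $\beta_x\ge0$ denotes the potential of the unit current from $x$ to $o$, with $\beta_x(o)=0$. It satisfies

$$\beta_x(x)=\mathcal E'(\beta_x)=\ell(x),\qquad\Lambda\int\beta_x^{q-1}d\pi=1. \tag{10}$$

If $\Lambda\gamma(\pi)\le\eta$, every $\varphi$ extends to $o$ with $\mathcal E'(\varphi)\le(1+\eta)\mathcal E(\varphi)$. The $p$-resistance satisfies the triangle inequality (Herbster, 2010; Kalman and Krauthgamer, 2021, Theorem 1.8). Applying it in the new graph gives

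$$R(s,t)\le(1+\eta)^{p-1}(\ell(s)+\ell(t)). \tag{11}$$

For lower bounds, regard each edge as an interval of length $r_e$ and extend vertex functions linearly. The energy becomes $\int|f'|^q$. Restricting a Lipschitz function to the vertices does not increase its energy, so all such functions may be used in (1). The next lemma rests on the standard logarithmic Caccioppoli estimate (cf. Heinonen et al., 1993).

**Lemma 11 (Cutoff)** *Let $u\ge0$ be a function on the new graph whose current has nonnegative net outflow at every vertex other than $o$. Let $\tau,L>0$, and suppose that $u(x)\le\tau$. Then there is a Lipschitz function $0\le f\le\beta_x$ with*

$$f(x)=\ell(x),\qquad f=0\text{ on }\{u\ge2\tau e^L\},\qquad\mathcal E'(f)\le(1+p/L)^q\ell(x).$$

*Proof.* Put $v=u+\tau$ and $\beta=\beta_x$. The function $\beta^qv^{1-q}$ is nonnegative and vanishes at $o$. Summation by parts gives $\int|u'|^{q-2}u'(\beta^qv^{1-q})'\ge0$. Hence

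$$(q-1)\int|\beta u'/v|^q\le q\int|\beta u'/v|^{q-1}|\beta'|.$$

By Hölder's inequality, $\int|\beta u'/v|^q\le p^q\ell(x)$. Let $\chi$ be the function $1-L^{-1}\log(v/(2\tau))$ truncated to $[0,1]$. Then $f=\beta\chi$ has the stated properties, by Minkowski's inequality. □

**Proof of Part 1.** Take $\pi=\mu$ and $\Lambda=\eta/\gamma(\mu)$. Put $\tau=(2/(\varepsilon\Lambda))^{p-1}$ and $\delta=2\tau e^L$. By (10) and Markov's inequality, with probability at least $1-\varepsilon$ we have both $\beta_s(t)\le\tau$ and $\beta_t(s)\le\tau$.

For such a pair, apply Lemma 11 to $s$ with $u=\beta_t$, and to $t$ with $u=\beta_s$. Call the results $f_s$ and $f_t$, and put

$$\psi=(f_s-\delta)_+-(f_t-\delta)_+,\qquad A=\ell(s)+\ell(t).$$

Wherever $f_s>\delta$ we have $\beta_s>\delta$, and hence $f_t=0$. The two parts of $\psi$ thus have disjoint supports, so $\mathcal E(\psi)\le(1+p/L)^qA$. Also $\psi(s)-\psi(t)\ge A-2\delta$. By (1) and Bernoulli's inequality,

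$$R(s,t)\ge(1+p/L)^{-p}(A-2p\delta).$$

Combine this with (11), choosing $\eta$ small and $L$ large in terms of $p$ and $\varepsilon$. The claim follows because $\delta\le C(p,\varepsilon)\lambda_2^{1-p}$. □

**Proof of Part 2.** Rescale the resistances so that $D=1$. Every function of energy at most $1$ then has oscillation at most $1$ on $V$. We need two observations, for $0<b\le1$.

*(a) If $\gamma(\pi)\ge b$, there is a function $\varphi$ with $\mathcal E(\varphi)\le1$ such that $A=\{\varphi\ge g\}$ and $B=\{\varphi\le0\}$ both have $\pi$-measure at least $g:=b/4$.*

Indeed, take a maximizer for $\gamma(\pi)$ with median zero. Then $|\varphi|\le1$ and $\int|\varphi|\,d\pi\ge b$. After a possible change of sign, $\int\varphi_+\,d\pi\ge b/2$, which gives (a).

*(b) For every $\pi$ there is a probability measure $\pi'\le C(p,b)\,\pi$ with $\gamma(\pi')<b$.*

On signed measures of total mass zero, consider the norm $\|\xi\|=\max_{\mathcal E(\varphi)\le1}\int\varphi\,d\xi$. It is the dual of a subspace of $\ell^q$, so it is uniformly convex with a modulus depending only on $p$. Fix a vertex $v$, with point mass $\delta_v$. Every probability measure satisfies $\|\pi-\delta_v\|\le1$.

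If $\gamma(\pi)\ge b$, use (a) to define $\xi=g\,(\pi(\cdot\mid A)-\pi(\cdot\mid B))$. Then $\|\xi\|\ge g^2$, and $\pi\pm\xi$ are probability measures bounded by $2\pi$. By uniform convexity, one of them is farther from $\delta_v$ than $\pi$ is, by at least $c(p,b)>0$. Replace $\pi$ by this measure and repeat. The process stops after at most $1/c(p,b)$ steps, which proves (b).

By assumption, $\gamma(\mu)$ is bounded below in terms of $p$ and $\varepsilon$. Apply (a) to $\mu$ to obtain $\varphi,A,B$ and $g=g(p,\varepsilon)$. Put $\kappa=(g/3)^p$. We will choose $\eta$ small, then $L$ large, and then $\Lambda$ large, all in terms of $p$ and $g$.

By (b), there are probability measures $\pi_1$ on $A$ and $\pi_2$ on $B$ with $\Lambda\gamma(\pi_i)\le\eta$, both bounded by a constant times $\mu$. Let $\ell_1,\ell_2$ be the corresponding functions $\ell$. Subdivide the edges of $G$ where $\varphi$ crosses $g/3$ or $2g/3$. This changes no resistance between original vertices.

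In the graph extended by $\pi_1$, let $u$ minimize $\mathcal E'$ subject to $u(o)=0$ and $u=1$ on $\{\varphi\le2g/3\}$. Then $0\le u\le1$, and $u$ satisfies the outflow condition of Lemma 11. The function $3(g-\varphi)/g$, truncated to $[0,1]$, is a competitor that vanishes on $A$. Therefore

$$\Lambda\int u^q\,d\pi_1\le(3/g)^q.$$

For large $\Lambda$, the set $A'=\{x\in A:u(x)\le e^{-L}/2\}$ has $\pi_1$-measure at least $1/2$. For $x\in A'$, Lemma 11 gives a function $f_x$ that vanishes on $\{\varphi\le2g/3\}$. In the same way we get a set $B'\subset B$ with $\pi_2(B')\ge1/2$, and functions $f_y$ for $y\in B'$ that vanish on $\{\varphi\ge g/3\}$.

Let $\varphi_0$ be $3\kappa/g$ times the truncation of $\varphi$ to $[g/3,2g/3]$. It rises by $\kappa$ from $B$ to $A$ and has energy at most $\kappa$. The three terms of $f_x+\varphi_0-f_y$ vary on disjoint sets of edges of the subdivided graph $G$. Inserting this function in (1) gives

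$$R(x,y)\ge(1+p/L)^{-p}\big(\ell_1(x)+\kappa+\ell_2(y)\big).$$

Combine this with (11) for $\pi_1$ and $\pi_2$, and recall that $R\le1$ on the original vertices. If $\eta$ and $1/L$ are small enough, then all $x,x'\in A'$ and $y,y'\in B'$ satisfy

$$R(x,y)+R(x',y')-R(x,x')-R(y,y')\ge\kappa.$$

The left side vanishes when $R(s,t)$ is replaced by any function of the form $\ell(s)+\ell(t)$. So for every $\ell$, at least one of the four pairs has error at least $\kappa/4$.

The measures $\mu(A')$ and $\mu(B')$ are bounded below in terms of $p$ and $\varepsilon$. By a union bound, a random pair has error at least $\kappa/4$ with probability at least $\mu(A')^2\mu(B')^2/4$. □
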